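# On the Limits of Stepsize Selection in the Method of Multipliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The method of multipliers is a gradient method for a dual problem, and one may try to accelerate it by choosing its stepsize adaptively. With one constraint, a stepsize rule can reach accuracy $\epsilon$ in $O(\ln(1/\epsilon))$ minimizations. With $m$ constraints, updates of unrestricted direction need only $O(m\ln(1/\epsilon))$. We show that in the worst case no stepsize rule comes close to this. There are smooth, strongly convex problems with only $O(\ln^3N)$ linear equality constraints on which $N$ exact minimizations with a bounded penalty parameter leave a dual error of order at least $1/N^2$. The rule may be randomized, may take steps of any size and sign, may spend its minimizations at arbitrary points, and may know the solution. Hence the classical large-scale lower bound of smooth convex minimization holds for the gradient method, with any stepsize rule, already in polylogarithmic dimension. We also show that accuracy $e^{-O(m^2)}$ can require a number of minimizations exponential in $m$.**

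## I. Introduction

The method of multipliers of Hestenes [2] and Powell [3] can be read as a gradient method, with stepsize equal to the penalty parameter $c$, for maximizing a smooth dual functional [4]. Bertsekas [1] proved that for convex programs the stepsize may vary almost freely between $0$ and $2c$, and proposed to choose it by interpolation of dual values and gradients. He conjectured, with computational support, that this device is far more effective for one constraint than for several. This raises the question of how the power of the best stepsize rule depends on the number $m$ of constraints.

Much has since been learned about stepsizes. Schedules with occasional long steps improve the dual error after $N$ iterations from $O(N^{-1})$ to $O(N^{-1.27})$ [7]–[9]. Recent lower bounds show that this silver rate is optimal among schedules fixed in advance [10]–[12], while adaptive rules can do somewhat better [13]. Updates with momentum achieve $O(N^{-2})$ [5]. None of these rates improves when $m$ is small.

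For small $m$ one may hope for much more. Cutting-plane methods need only $O(m\ln(1/\epsilon))$ evaluations [6], [20]. On a quadratic, the gradient method itself terminates in $m$ steps if its stepsizes are the reciprocals of the Hessian eigenvalues. Adaptive long steps also give nearly linear convergence on some degenerate problems [15]. The lower bound of order $N^{-2}$ of Nemirovsky and Yudin [6] does not exclude such behavior in general, because it needs a dimension of order $N$. We know of no earlier result that prevents a stepsize rule from having a complexity polynomial in $m$ and $\ln(1/\epsilon)$.

The purpose of this paper is to show that no such rule exists, and that very few constraints suffice to defeat every rule. We consider linear equality constraints and exact minimization. Our main result, Proposition 3, states in particular that for penalty $c$, large $N$, and $m\ge C\ln N$, every rule has a worst-case dual error after $N$ minimizations of at least

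$$\frac{\|y_0-y^*\|^2}{C\,c\,N^2}\,\exp\left(-\frac{C\ln^3N}{m}\right).$$

Here $y_0$ is the starting point, $y^*$ is the Lagrange multiplier, and $C$ is an absolute constant. With $m$ of order $\ln^3(1/\epsilon)$, every stepsize rule therefore needs on the order of $\epsilon^{-1/2}$ minimizations, while a cutting-plane update needs $O(\ln^4(1/\epsilon))$. This establishes a worst-case form of the conjecture in [1]. The result also covers variable penalty parameters.

The proof combines two ideas. First, a gradient step can remove a block of the error only if the gradient in that block is parallel to the error. Finding such a direction amounts to finding a stationary point of a nonconvex function on a sphere. We hide these points at the end of a narrow path, following the idea of Vavasis [17] and of Bubeck and Mikulincer [18]. Second, once no block can be removed in one step, a polylogarithmic number of blocks acts like a continuous spectrum. We show this by discretizing a perturbed arcsine distribution, in the tradition of the potential-theoretic analysis of matrix iterations [19]. Sums of functions with separated curvature scales were studied by Kelner *et al.* [14]. In a different model, Blanchard [16] obtained lower bounds polynomial in $1/\epsilon$ for feasibility algorithms with limited memory. Here memory and computation are unlimited, and only the direction of the step is restricted.

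## II. The Method of Multipliers with an Arbitrary Stepsize Rule

We consider the problem

$$\text{minimize } f_0(x)\quad\text{subject to } x\in X\subset R^n,\quad f(x)=0, \tag{1}$$

where $f_0$ is convex, $X$ is closed and convex, and $f:R^n\to R^m$ is affine. For $c\ge0$ let

$$g_c(y)=\inf_{x\in X}\Big\{f_0(x)+\langle y,f(x)\rangle+\frac c2\|f(x)\|^2\Big\}. \tag{2}$$

We assume that (1) has a Lagrange multiplier $y^*$ and that the infimum in (2) is attained for $c>0$. Two known facts will serve as background.

*Property 1:* All the functionals $g_c$ are concave and attain the same maximum $g^*$ at $y^*$. For $c>0$ we have $\nabla g_c(y)=f(x)$, where $x$ is any minimizer in (2), and $\nabla g_c$ has Lipschitz constant $1/c$ [4].

*Property 2:* Given $R\ge\|y_0-y^*\|$, the center of gravity method [20, Theorem 2.1] finds, with $N$ minimizations, a point $y$ with

$$g^*-g_c(y)\le(2R^2/c)(1-e^{-1})^{N/m}.$$

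The iteration to be studied is

$$y_{i+1}=y_i+a_i\nabla g_{c_i}(y_i),\qquad a_i\in R,\quad c_i>0. \tag{3}$$

The ordinary method of multipliers has $a_i=c_i$. For $m=1$ the center of gravity method is bisection, and it can be written in the form (3).

We allow the parameters in (3) to be chosen in a very general way. A *rule with $N$ minimizations* makes $N$ requests $(z_k,\sigma_k)\in R^m\times(0,\infty)$. The answer to a request consists of the minimizer in (2) for $y=z_k$ and $c=\sigma_k$, together with the value and all derivatives of $f_0$ at that point. Each request is a measurable function of the earlier answers and of a random seed. The points $z_k$ are unrestricted.

A sequence $y_0,\dots,y_s$ with $s\le N$ is a *trajectory* of the rule if it satisfies (3) and every pair $(y_i,c_i)$ with $i<s$ is one of the requests. Our bounds hold for all trajectories at once. They therefore cover the interpolation rules of [1], stepsizes computed from past gradients or from Hessians, returns to earlier iterates, and line searches in which each trial counts as one minimization.

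## III. A Class of Hard Problems

From now on $N$ exceeds a sufficiently large absolute constant, $C$ denotes absolute constants that may change from line to line, and

$$\xi=N^{-6},\qquad\eta=N^{-28}.$$

Fix a $C^\infty$ function $\chi:R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Let $\theta_1,\dots,\theta_N$ be independent and uniform on $[0,2\pi)$. With $\tau_k=\frac12-\frac k{4N}$, define

$$\Gamma(\tau)=\sum_{k=1}^N\theta_k\,\chi\big(4N(|\tau|-\tau_k)\big),\qquad\alpha(\tau)=\frac\pi2\,\chi(N^4|\tau|). \tag{4}$$

The coefficient of $\theta_k$ equals $1$ when $|\tau|\le\tau_k$. The coefficients of $\theta_{k+1},\dots,\theta_N$ vanish when $|\tau|\ge\tau_k-1/(12N)$.

For $u\in R^3$, let $P(u)$ be obtained by rotating $(u_1,u_2)$ through the angle $\Gamma(u_3)$. Let $Q(u)$ be obtained by rotating $(u_1,u_3)$ through the angle $\alpha(u_2)$. Both maps are diffeomorphisms of the unit sphere, and their inverses are obtained by changing the signs of the angles. On the sphere let $h(u)$ be the third coordinate of $Q(P(u))$, that is,

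$$h(u)=v_3\cos\alpha(v_2)+v_1\sin\alpha(v_2),\qquad v=P(u).$$

In particular,

$$h(u)=u_3\quad\text{whenever}\quad|P(u)_2|\ge N^{-4}. \tag{5}$$

Thus $h$ is the height function except in a narrow band, whose longitude changes at random from one latitude $\tau_k$ to the next.

For a radius $r>0$ to be fixed below, let $\psi(0)=0$ and

$$\psi(x)=\tfrac12\|x\|^2+N^{-17}\big(1-\chi(\|x\|/r)\big)\|x\|^2\,h(x/\|x\|),\qquad 0\ne x\in R^3. \tag{6}$$

Call a unit vector $u$ *regular* if $|u_3|\ge1/5$ or $|P(u)_2|>N^{-4}$. The next two properties hold for all values of the $\theta_k$.

*Property 3:* The function $\psi$ is $C^\infty$, and for all $x$

$$\|\nabla^2\psi(x)-I\|\le\xi,\qquad\|\nabla\psi(x)-x\|\le\xi\|x\|.$$

*Proof:* At most one term of $\Gamma$ has a nonzero derivative at any point. Hence, on the unit ball, the derivatives of order $l=1,2$ of $P^{\pm1}$ are bounded by $CN^l$, and those of $Q^{\pm1}$ by $CN^{4l}$. The derivatives of $h$ up to order two are then bounded by $CN^{10}$. The last term in (6) vanishes near the origin. By scaling, its Hessian has norm at most $CN^{-7}\le\xi$, independently of $r$. The second inequality follows by integration from the origin. Q.E.D.

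*Property 4:* If $\|x\|\ge r$ and $u=x/\|x\|$ is regular, then

$$\|\nabla\psi(x)-\lambda x\|\ge\eta\|x\|\qquad\text{for all }\lambda\in R.$$

*Proof:* The component of $\nabla\psi(x)$ orthogonal to $x$ is $N^{-17}\|x\|\nabla h(u)$, where $\nabla h$ is the gradient on the sphere. It suffices to show that $\|\nabla h(u)\|\ge N^{-11}$.

If $|u_3|<1/5$, then (5) holds near $u$, and $\|\nabla h(u)\|\ge1/2$.

Suppose $|u_3|\ge1/5$. The inverse of $\Phi=Q\circ P$ has Lipschitz constant at most $CN^5$. Let $e_1,e_2,e_3$ be the coordinate vectors. Since $Q(\pm e_1)=\pm e_3$, the points $\Phi^{-1}(\pm e_3)=P^{-1}(\pm e_1)$ have third coordinate zero. Hence $\Phi(u)$ is at distance at least $1/(CN^5)$ from both poles $\pm e_3$. At a point $v$ of the sphere, the gradient of the third coordinate has norm $(1-v_3^2)^{1/2}$, which is at least half the distance to the nearer pole. The chain rule now gives $\|\nabla h(u)\|\ge1/(CN^{10})\ge N^{-11}$. Q.E.D.

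We can now define the problems. Choose an integer $L\le\min\{N,m/3\}$, positive numbers $t_1,\dots,t_L$, positive weights $w_1,\dots,w_L$ with sum $1$, and a bound $\bar c>0$. Put $T=\max_jt_j$ and $t_*=\min_jt_j$. Split $x\in R^m$ into blocks $x^1,\dots,x^L\in R^3$ and a remainder $x^0$. The *test problem* is

$$\text{minimize } f_0(x)=\sum_{j=1}^Lt_j\psi(x^j)+\frac T2\|x^0\|^2\quad\text{subject to } x=0, \tag{7}$$

with $X=R^m$. Its starting point is given by $y_0^j=\sqrt{w_j}\,e_1$ and $y_0^0=0$. In (6) we take

$$r=\frac{\rho^N\min_j\sqrt{w_j}}{2(T+\bar c)},\qquad\rho=\frac{\eta}{2(1+\bar c/t_*)}. \tag{8}$$

The objective is $C^\infty$ and strongly convex, with $g^*=0$, $y^*=0$, and $\|y_0-y^*\|=1$. Adding a linear term to $f_0$ translates $y_0$ and $y^*$ by any desired vector. The rule may know everything about the problem except the angles $\theta_k$, which are independent of its seed.

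Since $f_0(x)\le T\|x\|^2$, we have $g_c(y)\le-\|y\|^2/(4T+2c)$. Hence

$$g^*-g_c(y)\ge\frac{\|y\|^2}{6T}\qquad\text{for }0\le c\le T. \tag{9}$$

The following proposition limits what one step can do to one block.

*Proposition 1:* For any rule with $N$ minimizations, the following holds on the test problem with probability at least $1-1/N$. Every trajectory with all $c_i\le\bar c$ satisfies

$$\|y_{i+1}^j\|\ge\frac{\max\{|1-b_i/t_j|-\xi,\ \eta\}}{(1+\xi)(1+c_i/t_j)}\,\|y_i^j\|,\qquad b_i=a_i-c_i, \tag{10}$$

for all $i<s$ and $j=1,\dots,L$.

*Proof:* The minimizer $x$ for a request $(z,\sigma)$ is characterized, block by block, by

$$t_j\nabla\psi(x^j)+\sigma x^j+z^j=0. \tag{11}$$

Property 3 gives $\|x^j+z^j/(t_j+\sigma)\|\le\xi\|x^j\|$. Thus $x^j=0$ exactly when $z^j=0$, and otherwise

$$\big\|\,x^j/\|x^j\|+z^j/\|z^j\|\,\big\|\le2\xi. \tag{12}$$

We first show that, with probability at least $1-1/N$, every nonzero block of every minimizer seen by the rule has a regular direction.

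Let $\Gamma_k,P_k,h_k,\psi_k$ be the objects obtained by setting $\theta_{k+1}=\dots=\theta_N=0$. Consider a fictitious run in which the $k$th request is answered using $\psi_k$ in place of $\psi$. (Extend the rule arbitrarily to inconsistent sequences of answers.) In this run, $z_k$ depends only on the seed and on $\theta_1,\dots,\theta_{k-1}$.

For a block with $z_k^j\ne0$, put $u=-z_k^j/\|z_k^j\|$. Say that the pair $(k,j)$ *fails* if

$$|u_3|\le\tau_k\quad\text{and}\quad\min\{|P(u)_2|,\ |P_k(u)_2|\}\le2N^{-4}.$$

When $|u_3|\le\tau_k$, each of $\Gamma(u_3)$ and $\Gamma_k(u_3)$ is the sum of $\theta_k$ and a quantity independent of $\theta_k$. Given $u$, each is therefore uniform modulo $2\pi$. Since $u_1^2+u_2^2\ge3/4$, the pair fails with probability at most $6N^{-4}$. The probability that some pair fails is at most $6NL\cdot N^{-4}\le1/N$.

Suppose that no pair fails, and let $U$ be the set of unit vectors at distance less than $3\xi$ from $u$. There are two cases.

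1) If $|u_3|>\tau_k$, then $|u_3'|>\tau_k-1/(12N)\ge1/5$ for $u'\in U$. Hence $\Gamma(u_3')=\Gamma_k(u_3')$.

2) If $|u_3|\le\tau_k$, then for $u'\in U$ both $|P(u')_2|$ and $|P_k(u')_2|$ exceed $2N^{-4}-CN\xi>N^{-4}$. Hence (5) applies to both $h$ and $h_k$.

In either case $h=h_k$ on $U$, and every vector in $U$ is regular. By (12), the solution of (11) for $\psi_k$ lies in the open cone over $U$, where $\psi_k=\psi$. It is therefore also the solution for $\psi$, and the values and derivatives agree there. If $z_k^j=0$, both solutions are zero, and both functions equal $\frac12\|x\|^2$ near zero. By induction on $k$, the true run coincides with the fictitious one. This proves the assertion about regular directions.

Now consider step $i$ of a trajectory, and let $x=\nabla g_{c_i}(y_i)$ be the corresponding minimizer. By (11) and (3),

$$-y_i^j=t_j\nabla\psi(x^j)+c_ix^j,\qquad-y_{i+1}^j=t_j\nabla\psi(x^j)-b_ix^j.$$

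Assume inductively that $\|y_i^j\|\ge\rho^i\sqrt{w_j}$. Property 3 gives

$$\|y_i^j\|\le(1+\xi)(t_j+c_i)\|x^j\|,$$

so $\|x^j\|\ge r$ by (8). Properties 3 and 4 then give

$$\|y_{i+1}^j\|\ge\max\{|t_j-b_i|-\xi t_j,\ \eta t_j\}\,\|x^j\|.$$

These two inequalities yield (10). The factor in (10) is at least $\rho$, which completes the induction. Q.E.D.

## IV. Rate of Convergence Results

For a quadratic block, the numerator in (10) would be $|1-b_i/t_j|$, and one step could make it zero. The floor $\eta$ is tiny, but its logarithm is only of order $-\ln N$. We now choose the $t_j$ and $w_j$ so that the gain in any one block is offset by losses in the others.

*Proposition 2:* Let $1+4\ln N\le L\le N$. There exist a number $p$ with $2<p\le2+C(\ln^2N)/L$, nodes $1=t_1>\dots>t_L>0$, and positive weights $w_j$ with sum $1$, such that for all $b\in R$ and $c>0$

$$\sum_jw_j\ln\max\{|1-b/t_j|-\xi,\ \eta\}\ge-CN^{-2}\ln N, \tag{13}$$

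$$\sum_jw_j\ln(1+c/t_j)\le p\,c^{1/p}. \tag{14}$$

*Proof:* Put

$$\ell=\ln\frac3\eta,\qquad\delta=\frac{2\ln N}{L-1}\le\frac12,\qquad p=\frac{2+\delta\ell}{1-\delta},\qquad\gamma=\frac1p.$$

Then $p\le\ell+4$ and

$$p-2=\delta(\ell+p), \tag{15}$$

which gives the stated bounds on $p$.

Let $\mu$ be the probability distribution on $(0,1)$ with density

$$\pi^{-1}\sin(\pi\gamma)\,t^{\gamma-1}(1-t)^{-\gamma},$$

and let $M$ be its distribution function. Euler's beta integral gives $\int(t+z)^{-1}d\mu(t)=z^{\gamma-1}(1+z)^{-\gamma}$ for $z>0$. Integrating and continuing analytically, we obtain

$$\int\ln(1+z/t)\,d\mu(t)=\int_0^zv^{\gamma-1}(1+v)^{-\gamma}\,dv,\qquad z\notin(-\infty,0]. \tag{16}$$

For $z=c>0$ the right side is at most $pc^{1/p}$.

For $0<b\le1$, let $z$ tend to $-b$ from the upper half-plane and take real parts. This gives

$$\int\ln|1-b/t|\,d\mu(t)=\pi\cot(\pi\gamma)\,M(b).$$

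For $b\ge1$ the left side increases with $b$. Moreover,

$$\frac1\gamma-\pi\cot\pi\gamma=\sum_{k\ge1}\frac{2\gamma}{k^2-\gamma^2}$$

increases with $\gamma$ and equals $2$ at $\gamma=1/2$. Consequently

$$\int\ln|1-b/t|\,d\mu(t)\ge(p-2)M(\beta),\qquad\beta=\min\{b,1\},\quad b>0. \tag{17}$$

Define the nodes by $M(t_j)=(1-\delta)^{j-1}$, and put $w_j=M(t_j)-M(t_{j+1})$, with $t_{L+1}=0$. Let $\nu$ give mass $w_j$ to $t_j$, and let $M_\nu$ be its distribution function. Then $M(t_L)\le N^{-2}$ and

$$0\le M-M_\nu\le\delta M\ \text{ on }[t_L,1],\qquad M_\nu=0\ \text{ on }(0,t_L). \tag{18}$$

The measure $\nu$ is obtained from $\mu$ by moving mass to the right, and $\ln(1+c/t)$ decreases in $t$. Hence (14) follows from (16).

To prove (13), put

$$\varphi(t)=\ln\max\{|1-b/t|-\xi,\ \eta\}.$$

If $b\le0$, then $\varphi\ge\ln(1-\xi)$ and (13) is clear. Let $b>0$. We first estimate $\int\varphi\,d\mu$, and then the error made in replacing $\mu$ by $\nu$.

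Let $E$ be the set where $|1-b/t|\le N^{-4}$. Outside $E$ we have $\varphi(t)\ge\ln|1-b/t|-2N^{-2}$. On $E$ we have $\varphi(t)\ge\ln|1-b/t|-\ell$. In the variable $v=-\ln t$, the set $E$ is an interval of length at most $3N^{-4}$, and $\mu$ has density at most $(1-e^{-v})^{-1/2}\le1+v^{-1/2}$. Hence $\mu(E)\le CN^{-2}$, and (17) gives

$$\int\varphi\,d\mu\ge(p-2)M(\beta)-C\ell N^{-2}. \tag{19}$$

The function $\varphi$ is nonincreasing on $(0,b]$ and nondecreasing on $[b,\infty)$. For $0<v\le\beta$ put

$$I(v)=-\int_0^vM(t)\varphi'(t)\,dt=\int_0^v[\varphi(t)-\varphi(v)]\,d\mu(t).$$

For $t\le v$ we have $\varphi(t)\le\ln(b/t)$. We also have $\varphi(v)\ge\ln(\eta b/(3v))$, as one sees by treating $b/v\le3$ and $b/v>3$ separately. Thus

$$\varphi(t)-\varphi(v)\le\ell+\ln(v/t).$$

The form of the density shows that $M(t)/t^\gamma$ is increasing. Therefore

$$\int_0^v\ln(v/t)\,d\mu(t)=\int_0^v\frac{M(t)}t\,dt\le pM(v),$$

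and so $I(v)\le(\ell+p)M(v)$. Integration by parts and (18) now give

$$\begin{aligned}\int\varphi\,d\nu-\int\varphi\,d\mu&=\int_0^1(M-M_\nu)\varphi'\,dt\\&\ge-\delta I(\beta)-I(\min\{\beta,t_L\})\\&\ge-(\ell+p)\big(\delta M(\beta)+N^{-2}\big).\end{aligned}$$

Add this to (19). The terms containing $M(\beta)$ cancel by (15), and (13) follows. Q.E.D.

Consider the test problem with these weights and with the nodes multiplied by a number $T>0$. By the concavity of the logarithm,

$$\ln\|y_s\|\ge\sum_jw_j\ln\big(\|y_s^j\|/\sqrt{w_j}\big).$$

Apply (10) at each step, and then (13) and (14) with $b=b_i/T$ and $c=c_i/T$. The accumulated error is at most $N(CN^{-2}\ln N+\xi)\le\ln2$. Hence, with probability at least $1-1/N$, every trajectory with all $c_i\le\bar c$ satisfies

$$\|y_s-y^*\|\ge\frac12\,\|y_0-y^*\|\,\exp\Big(-p\sum_{i<s}(c_i/T)^{1/p}\Big). \tag{20}$$

Our main result follows from this inequality.

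*Proposition 3:* There is an absolute constant $C$ with the following property. Let $N\ge C$, $m\ge C\ln N$, and $S>0$. There is a random test problem with $m$ constraints such that, for any rule with $N$ minimizations, the following holds with probability at least $1-1/N$. Every trajectory with $\sum_{i<s}\sqrt{c_i}\le S$ satisfies $\|y_s-y^*\|\ge\frac16\|y_0-y^*\|$ and

$$g^*-g_c(y_s)\ge\frac{\|y_0-y^*\|^2}{CS^2}\exp\left(-\frac{C\ln^3N}{m}\right),\qquad0\le c\le S^2. \tag{21}$$

*Proof:* Take $L=\min\{\lfloor m/3\rfloor,\lceil\ln^3N\rceil\}$, which satisfies the hypothesis of Proposition 2. Put $\bar c=S^2$ and $T=p^pN^{p-2}S^2$. Hölder's inequality gives

$$\sum_{i<s}c_i^{1/p}\le N^{1-2/p}S^{2/p}.$$

The exponent in (20) is therefore at least $-1$, and $\|y_s\|\ge1/(2e)>1/6$.

Since $p^2\le4e^{p-2}$ and $ep\le N$, we have

$$S^2\le T=p^2(pN)^{p-2}S^2\le4N^{2(p-2)}S^2\le4S^2\exp\big(C(\ln^3N)/L\big).$$

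Also $(\ln^3N)/L\le1+4(\ln^3N)/m$. Now (21) follows from (9). Q.E.D.

For penalties bounded by $c$, take $S=N\sqrt c$. The lower bound is then of order $N^{-2}$ when $m\ge\ln^3N$, and it is $N^{-2-o(1)}$ when $m/\ln^2N\to\infty$. For variable penalties and $m\ge\ln^3N$, the order $S^{-2}$ is that of the guarantee which Güler's accelerated method [5] provides for any number of constraints.

The classical lower bound on the linear rate also holds in polylogarithmic dimension.

*Proposition 4:* For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $N\ge C_\varepsilon$, $m\ge C_\varepsilon\ln^3N$, and $2\le\kappa\le N^2$. There is a random test problem with $m$ constraints and $\kappa^{-1}I\preceq-\nabla^2g_1\preceq I$ such that, for any rule with $N$ minimizations, with probability at least $1-1/N$ every trajectory with all $c_i\le1$ satisfies

$$\|y_s-y^*\|\ge\frac12\exp\left(-\frac{(2+\varepsilon)s}{\sqrt{\kappa-1}}\right)\|y_0-y^*\|. \tag{22}$$

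*Proof:* Take $\bar c=1$ and $T=(\kappa-1)/(1+\xi)$. The Hessian bounds follow from Property 3 and the identity $-\nabla^2g_1=(\nabla^2f_0+I)^{-1}$.

Take $L=\lceil A\ln^3N\rceil$, so that $(p-2)\ln N\le C/A$. Since $T\le N^2$,

$$pT^{-1/p}\le pN^{(p-2)/2}T^{-1/2}.$$

Choosing first $A$ and then $C_\varepsilon$ large makes the right side at most $(2+\varepsilon)/\sqrt{\kappa-1}$, and ensures that $L\le\min\{N,m/3\}$. Now apply (20). Q.E.D.

For large $\kappa$, the rate in (22) agrees to first order, as $\varepsilon\to0$, with the Chebyshev rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per step.

When $m$ is too small for Proposition 3, we use widely separated nodes instead.

*Proposition 5:* There is an absolute constant $C$ with the following property. Let $N\ge C$, $3\le m\le N$, $L=\lfloor m/3\rfloor$, and $\bar c>0$. There is a random test problem with $m$ constraints such that, for any rule with $N$ minimizations, with probability at least $1-1/N$ every trajectory with all $c_i\le\bar c$ satisfies

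$$g^*-g_c(y_s)\ge\frac{\|y_0-y^*\|^2}{\bar c}\exp\big(-C\,m\,N^{1/L}\ln N\big),\qquad0\le c\le\bar c. \tag{23}$$

*Proof:* Put

$$K=\lceil N^{1/L}\rceil,\qquad D=2\eta^{-K},\qquad t_j=\bar cD^{2j-1},\qquad w_j=1/L.$$

Assign step $i$ to class $j$ if $\bar cD^{2j-2}\le|b_i|<\bar cD^{2j}$, where the first class is extended down to $0$ and the last up to $\infty$. Let $n_j$ be the number of steps in class $j$, and let $q_j=\sum_{l>j}n_l$.

For block $j$, the numerator in (10) is at least $\eta$ for a step of class $j$. It is at least $D/2=\eta^{-K}$ for a step of a higher class, and at least $1-D^{-1}-\xi$ for a step of a lower class. The denominator is at most $(1+\xi)(1+D^{-1})$. Hence

$$\|y_s^j\|\ge\tfrac12L^{-1/2}\,\eta^{\,n_j-Kq_j}.$$

Suppose that $n_j>K(1+q_j)$ for every $j$. Then $1+q_{j-1}>(K+1)(1+q_j)$ for every $j$. Since $q_0=s$ and $q_L=0$, this gives $1+s>(K+1)^L\ge1+N$, which is impossible.

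Thus $n_j-Kq_j\le K$ for some $j$, and $\|y_s\|\ge\frac12L^{-1/2}\eta^K$. Inequality (23) follows from (9), with $T=\bar cD^{2L-1}$ and $K\le2N^{1/L}$. Q.E.D.

Taking $N=2^L$ shows that, for large $m$, a normalized accuracy $e^{-Cm^2}$ requires more than $2^{\lfloor m/3\rfloor}$ minimizations in the worst case. For fixed $m\ge3$, accuracy $\epsilon$ requires at least $(\ln(1/\epsilon))^{\lfloor m/3\rfloor-o(1)}$ minimizations as $\epsilon\to0$. In particular, the problem-independent linear rate available for one constraint cannot be guaranteed by any stepsize rule for six.

## V. Consequences for Modified Stepsize Rules

We first restate the main result for unconstrained minimization. For a test problem, $F=-g_1$ is a $C^\infty$ convex function on $R^m$ whose gradient has Lipschitz constant $1$. By the implicit function theorem, the answer to the request $(z,1)$ determines the value and all derivatives of $F$ at $z$. Hence any method

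$$y_{i+1}=y_i-a_i\nabla F(y_i),$$

whose stepsizes are chosen from $N$ such evaluations in all, is a rule in our sense. Proposition 3 with $S=N$ shows that, already in dimension $m=\lceil\ln^3N\rceil$, it has

$$F(y_s)-\min F\ge\frac{\|y_0-y^*\|^2}{CN^2}$$

on some such function, with probability at least $1-1/N$.

The special form of the constraint in (7) is not essential. For deterministic rules that use dual information only, the same bound holds for linear programs.

*Proposition 6:* Let $N,m,S$ be as in Proposition 3, and fix $c\in[0,S^2]$. Consider a deterministic rule that uses only $g_{\sigma_k}(z_k)$ and $\nabla g_{\sigma_k}(z_k)$, $k=1,\dots,N$. Suppose it returns the last point $y_s$ of a trajectory with $\sum_{i<s}\sqrt{c_i}\le S$. Then there is a linear program with $m$ equality constraints and $N+2$ variables, with $X$ the unit simplex, on which $y_s$ satisfies (21).

*Proof:* Take a realization of the test problem on which (21) holds for this rule. Let $x_1,\dots,x_N$ be the minimizers for its requests, let $x_{N+1}$ be the minimizer for $(y_s,c)$, and let $x_0=0$. Consider the problem

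$$\text{minimize }\sum_{k=0}^{N+1}\lambda_kf_0(x_k)\quad\text{subject to }\lambda\in X,\quad\sum_{k=0}^{N+1}\lambda_kx_k=0.$$

Since $f_0\ge0=f_0(x_0)$, its optimal value is $0$ and $y^*=0$ is a Lagrange multiplier. By the convexity of $f_0$, its dual functionals majorize those of the test problem.

At the $k$th request, the $k$th vertex of $X$ attains the dual value of the test problem. This vertex is therefore a minimizer, and the dual values and gradients of the two problems agree there. So the rule makes the same requests and returns the same point. Vertex $N+1$ shows that $g_c(y_s)$ is unchanged as well. Q.E.D.

Propositions 3–5 also carry over to the inequality-constrained format of [1] under a mild restriction. Suppose that requests are made only at points of trajectories whose stepsizes satisfy $|a_i|\le\b a$, for a prescribed but arbitrary $\bar a$. On a test problem, the minimizer $x=\nabla g_c(y)$ satisfies

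$$\|x\|\le2\|y\|/t_*,\qquad\|y+cx\|\le\|y\|.$$

All points of such trajectories therefore lie in the ball of radius $B=(1+2\bar a/t_*)^N$. Replace the objective by $f_0(x)-B\sum_ix_i$ and the constraint by $x\le0$, and add $B$ to every coordinate of each multiplier. Then $y+cx\ge0$ at each minimizer. The augmented Lagrangian for inequalities agrees there with the one for equalities, in value and in gradient, so the iterates and dual errors are unchanged. These problems satisfy all four assumptions of [1].

The obstacle in our examples is the direction of the step. For $0<c\le\bar c$, every block $x^j$ of the minimizer $x$ for $(y_0,c)$ has norm greater than $r$. Hence $f_0$ is homogeneous of degree two near $x$, and $\nabla^2f_0(x)x=\nabla f_0(x)$. The Newton step for the dual then gives

$$y_0+\big(\nabla^2f_0(x)+cI\big)x=0=y^*.$$

Thus one second-order multiplier update solves exactly a problem on which every stepsize rule is slow.

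The bounds proved here are worst-case bounds, and the hard problem depends on $N$. They do not apply to updates with momentum or with a separate stepsize for each constraint. We do not know whether the power $\ln^3N$ in Proposition 3 can be lowered, and we do not claim that any stepsize rule attains the order $N^{-2}$.

## References

[1] D. P. Bertsekas, "On the method of multipliers for convex programming," *IEEE Trans. Automat. Contr.*, vol. AC-20, pp. 385–388, 1975.

[2] M. R. Hestenes, "Multiplier and gradient methods," *J. Optimiz. Theory Appl.*, vol. 4, pp. 303–320, 1969.

[3] M. J. D. Powell, "A method for nonlinear constraints in minimization problems," in *Optimization*, R. Fletcher, Ed. New York: Academic, 1969, pp. 283–298.

[4] R. T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization," *Math. Program.*, vol. 5, pp. 354–373, 1973.

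[5] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, vol. 2, pp. 649–664, 1992.

[6] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[7] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2025.

[8] B. Grimmer, K. Shu, and A. L. Wang, "Accelerated objective gap and gradient norm convergence for gradient descent via long steps," arXiv:2403.14045, 2024.

[9] B. Wang, S. Ma, J. Yang, and D. Zhou, "Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum," arXiv:2410.08890, 2024.

[10] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[11] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152, 2026.

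[12] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[13] "Adaptive gradient descent breaks the silver rate," arXiv:2612.38130, 2026.

[14] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," in *Proc. Conf. Learning Theory*, 2022.

[15] D. Davis, D. Drusvyatskiy, and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," arXiv:2409.19791, 2024.

[16] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," in *Proc. IEEE Symp. Foundations of Computer Science*, 2024.

[17] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, pp. 60–80, 1993.

[18] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *Proc. Conf. Learning Theory*, 2020.

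[19] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Rev.*, vol. 40, pp. 547–578, 1998.

[20] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, vol. 8, pp. 231–357, 2015.
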